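# The Price of Anarchy and the Price of Stability of Greedy Routing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network creation game of Berger, Friedrich, Lenzner, Machaira and Ruff, $n$ agents in a metric space buy directed edges at price $\alpha$. Each agent minimizes its edge cost plus the total stretch of its shortest greedy routing paths. Equilibria are known to be socially optimal in 1-2-metrics and tree metrics. We determine their worst-case efficiency in general, up to constant factors, for all $n$ and $\alpha$. The price of anarchy and the price of stability are both
$$\Theta\big(1+\min\{\sqrt\alpha,\;n/\sqrt\alpha\}\big),$$
which peaks at $\Theta(\sqrt n)$.

The upper bound holds in every metric, and the lower bound holds already in the Euclidean plane. There we construct point sets that have a pure Nash equilibrium and on which *every* pure, mixed or correlated equilibrium is this inefficient. These point sets use many distance scales, and this is necessary. In fixed dimension $k\ge2$ with polynomial spread, the pure price of anarchy is $O(n^{1/2-1/(2k)}\log^{1/k}n)$, and it is constant for $\alpha\le(n/\log n)^{2/(k+1)}$.

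## 1 Introduction

Greedy routing forwards a packet to a neighbor that is closer to its destination. It needs no routing tables, which suits networks that have no central operator. Berger et al. [2] introduced a game in which selfish agents build such a network and try to keep their greedy paths short. They studied the existence of equilibria, the dynamics and the computational complexity.

We ask how good the resulting networks are. If the agents route along shortest paths, the price of anarchy is $\Theta(\min\{\alpha,n\})$, even on a line [9]. With greedy paths, the unique equilibrium on a line, and in every tree metric, is optimal [2]. If the agents ignore stretch, all equilibria are optimal in every metric [8]. One might therefore hope that greedy routing makes selfish networks efficient, at least in the plane.

We show that it reduces the worst case from $n$ to $\sqrt n$ and no further. Coordinating on the best equilibrium does not help.

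### 1.1 Model and Preliminaries

The agents are the $n\ge2$ points of a metric space $(\mathcal P,d)$. A *strategy* $S_u$ is a set of directed edges $(u,y)$. We call $u$ the *owner* and $y$ the *head* of such an edge, and its length is $d(u,y)$. The edge *serves* a target $t$ if $d(y,t)<d(u,t)$. A *greedy path* to $t$ is a path ending in $t$ all of whose edges serve $t$.

Let $d^{g}(u,t)$ be the length of a shortest greedy path from $u$ to $t$. Then $\mathrm{stretch}(u,t)=d^{g}(u,t)/d(u,t)$. If no greedy path exists, the stretch is a large penalty $Z>\max\{\alpha+1,2n\}$. The cost of $u$ is
$$c_u=\alpha|S_u|+\sum_{t\ne u}\mathrm{stretch}(u,t).$$
The *social cost* is $\sum_u c_u$, and its minimum is $\mathrm{OPT}$.

NE stands for pure Nash equilibrium. For an instance that has a NE, the *price of anarchy* (PoA) and the *price of stability* (PoS) are the social costs of the worst and of the best NE, divided by OPT. In a *$\beta$-NE*, no agent can lower its cost by a factor of more than $\beta$. The *spread* of $\mathcal P$ is the ratio of its largest to its smallest distance. We write
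$$\Psi=1+\frac{n\sqrt\alpha}{n+\alpha}=\Theta\big(1+\min\{\sqrt\alpha,n/\sqrt\alpha\}\big).$$

A strategy of $u$ is a *cover* if every target $t\neq u$ is served by one of its edges. Let $\phi(u)\geq1$ be the minimum size of a cover. If $u$ is a nearest neighbor of $y$, then every cover of $u$ contains $(u,y)$, and we call this edge *forced*.

A strategy is *dominated* against a family of profiles of the other agents if one fixed lottery over strategies has strictly lower expected cost against each profile in the family. It is then not a best response to any of them. A correlated equilibrium supported on the family never recommends it. So if we eliminate dominated strategies in rounds, all correlated equilibria, and hence all mixed and pure ones, are supported on what remains.

**Lemma 1.1.**

1. Each edge of a greedy path from $u$ to $t$ has length at most $2d(u,t)$.
2. If all agents play covers, then all pairs are joined by greedy paths.
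3. A strategy that is not a cover is dominated against all profiles. Moreover, $c_u\ge\alpha\phi(u)+n-1$ in every profile.

*Proof.* All nodes of the path lie within $d(u,t)$ of $t$, which gives (1). For (2), repeatedly follow an edge that serves the target.

For (3), add a direct edge to an unserved target. This saves $Z-1>\alpha$. It increases no other stretch, because by (1) every greedy path has stretch below $Z$. Repeating this leads to a cover, and a cover costs at least $\alpha\phi(u)+n-1$. ∎

Note also that if $y$ is closer to $t$ than $u$ is, then $d^g(y,t)$ does not depend on the strategy of $u$.

### 1.2 Discussion of the Model Assumptions

We use the model of [2] unchanged. In particular, greedy paths must make strict progress, and equal distances are allowed. Our lower-bound instances contain such ties, and we make no claim about their perturbations. Since NE need not exist in the plane [2], we prove that our instances have one. We have not optimized constants.

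### 1.3 Related Work

Network creation games and their price of anarchy go back to Fabrikant et al. [5]. Moscibroda, Schmid and Wattenhofer [9] studied the cost function above with shortest paths. Their lower bound uses exponentially spaced points, and we borrow the use of growing scales from it. Bilò et al. [3] studied an undirected geometric game in which edge prices are proportional to length.

For greedy routing without a stretch term, see Gulyás et al. [6] and Lenzner and Machaira [8]. Our covers are the greedy routing sets of [8]. The necessity of nearest-neighbor edges appears in [10].

For the present game, Berger et al. [2] show that all NE are optimal in 1-2-metrics and tree metrics. They also construct a 5-NE in the plane and an $(\alpha+1)$-NE in every metric. We know of no earlier bounds on the PoA or PoS for Euclidean or general metrics.

Our upper bounds use familiar tools. Deviating to a random set of nodes is standard in network creation games [1], and Diwan et al. [4] use random edges to build sparse navigable graphs. We also use nested nets [7] and Yao graphs [11].

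### 1.4 Our Contribution

| Metrics | Worst-case PoA | Worst-case PoS | Source |
|---|---|---|---|
| 1-2 and tree metrics | $1$ | $1$ | [2] |
| General metrics | $\Theta(\Psi)$ | $\Theta(\Psi)$ | Theorems 2.1, 2.2 |
| Euclidean plane | $\Theta(\Psi)$ | $\Theta(\Psi)$ | Theorems 2.1, 3.1 |
| $\mathbb R^k$, fixed $k\ge2$, spread $\Delta$ | $O\big(1+\Psi\cdot(\sqrt\alpha\log(2\Delta)/n)^{1/k}\big)$ | at most the PoA | Theorem 4.1 |

The main result is the planar lower bound. Every planar point set has a network of constant out-degree and constant greedy stretch. For $\alpha=n$, we give point sets on which all equilibria have average stretch $\Omega(\sqrt n)$.

The upper bound also shows that every metric has a $3\Psi$-NE, which improves the factor $\alpha+1$ of [2] for large $\alpha$.

## 2 General Metrics

**Upper Bound.** An agent can protect itself against long greedy paths by buying random edges.

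**Theorem 2.1.** *In every instance, every pure, mixed or correlated equilibrium has expected social cost at most $3\Psi\cdot\mathrm{OPT}$. Moreover, every instance has a $3\Psi$-NE.*

*Proof.* Suppose that all agents other than $u$ play covers. Let $u$ buy a minimum cover. In addition, let it buy an edge to each other node independently with probability $\pi=1/(1+\sqrt\alpha)$.

Fix a target $t$. List the nodes that are strictly closer to $t$ than $u$ as $t=w_0,\dots,w_{r-1}$, in order of distance from $t$. Let $I$ be the first sampled index, or $I=r$ if there is none.

If $I<r$, then $u$ can move to $w_I$ and continue with at most $I$ edges. If $I=r$, every greedy path from $u$ to $t$ has at most $r$ edges. In both cases, $\mathrm{stretch}(u,t)\le2(I+1)$. This bound does not depend on which covers the others play.

Since $\mathbb E[I+1]\le1/\pi$, some fixed cover of $u$ costs at most
$$\alpha\phi(u)+(\alpha\pi+2/\pi)(n-1)\le\alpha\phi(u)+(2+3\sqrt\alpha)(n-1)\le3\Psi\,\big(\alpha\phi(u)+n-1\big)$$
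against all such profiles. Equilibria use only covers, so Lemma 1.1(3) gives the first claim. If all agents play these fixed covers, the same lemma shows that the profile is a $3\Psi$-NE. ∎

**Lower Bound.** The following instance shows the source of inefficiency. One agent controls the access to a small group of targets, and it has no incentive to improve that access for everyone else.

**Theorem 2.2.** *For all $n$ and $\alpha$, there is a metric with distances in $[1,2]$ that has a NE and in which every pure, mixed or correlated equilibrium has expected social cost $\Omega(\Psi)\cdot\mathrm{OPT}$.*

*Proof.* If $\alpha<64$ or $\alpha>n^2$, then $\Psi=O(1)$ and the uniform metric suffices. Otherwise let $m=\lfloor\sqrt\alpha/4\rfloor$.

Take a hub $h$ and split the other agents into at least two ordered groups, with sizes between $m$ and $2m$. The $i$-th and $j$-th nodes of a group have distance $1+|i-j|/(4m)$. The hub has distance $3/2$ from all nodes, and nodes in different groups have distance $2$.

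The edges between consecutive nodes of a group are forced, and so are all edges into $h$. They form a cover for every agent except $h$. An edge into a group serves only targets in that group, so the hub needs an edge into each group. One edge per group suffices.

A greedy path to a node of a group has at most $2m+1$ edges. Hence, if all agents play covers, deleting an edge that is not needed for a cover raises the owner's total stretch by at most $2m(4m+2)<\alpha$. After eliminating dominated strategies, the hub therefore has one edge per group, and all others have only forced edges. Letting the hub choose its edges optimally gives a NE.

Every greedy path into a group from outside enters at the same node and then walks along the group. So the social cost is $\Omega(n^2m)$. If the hub buys all its edges instead, the social cost is $O(\alpha n+n^2+nm^2)=O(\alpha n+n^2)$. ∎

## 3 Euclidean Metrics

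**Theorem 3.1.** *For all $n$ and $\alpha$, there is a set of $n$ points in the Euclidean plane that has a NE and on which every pure, mixed or correlated equilibrium has expected social cost $\Omega(\Psi)\cdot\mathrm{OPT}$.*

If $\alpha<4\cdot10^8$ or $\alpha>n^2$, then $\Psi=O(1)$. Collinear points suffice in this case, because tree metrics have a NE [2]. From now on, let $m=\lfloor\sqrt\alpha/10^4\rfloor\ge2$, so that also $m\le n/10^4$.

We build a gadget of $\Theta(m)$ points in which greedy paths to $m$ targets must zigzag $m$ times between two staircases. Three distant points, called guards, ensure that an agent cannot redirect a zigzag edge without buying an additional one. Copies of the gadget at growing scales make a constant fraction of all pairs use a zigzag.

### The Construction

Let
$$R=20m,\qquad X_i=R-3i,\qquad D=1000R,\qquad W=34m-\tfrac72 .$$

The **arch** $A$ consists of the integer points $(x,i)$ with $0\le i<m$ and $X_{i+1}\le|x|\le X_i$, together with the integer points $(x,m)$ with $|x|\le X_m$. Its pairs at distance 1 form a path from $(-R,0)$ to $o'=(R,0)$. The rows below $m$ form the *left wall* and the *right wall*.

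For $0\le i\le m$, let
$$o_i=(-X_i,i),\qquad a_i=(-X_{i+1},i),\qquad b_i=(X_{i+1},i).$$
The $o_i$ are the *left corners*. The $a_i$ and $b_i$ with $i<m$ are the *jumpers*. Let $a^*=(0,m)$.

The **column** $T$ consists of at least $m$ equally spaced points from $(0,-2R)$ to $(0,-2R-m)$.

```
                    o2--*--*--a2- .. a* .. -b2--*--*--*
                    |                                 |
          o1--*--*--a1                                b1--*--*--*
          |                                                     |
o0--*--*--a0                                                    b0--*--*--o'

                                     T
```
*Figure 1. The arch for $m=2$, not to scale. The zigzag is $a_0,b_1,a_2$.*

The **port** is $p=o_0+D(-1,3)$. The **origin** $O$ is a point within distance 1 of $o_0+D(-\frac34,6)$ whose distances to the points of $\{p\}\cup A\cup T$ are pairwise distinct.

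The **guards** are $g_i=O+\lambda_i\theta_i$ for $i=1,2,3$, where
$$\theta_1=(-1,-W),\qquad\theta_2=(1,-W),\qquad\theta_3=\big(-3,\,-1-\tfrac1{2D}\big).$$

Let $Q=\{p\}\cup A\cup T\cup\{g_1,g_2,g_3\}$. *Level $j$* is the image of $Q$ under scaling by $\Lambda^j$ about $O$. The instance consists of levels $1,\dots,K$ and of $O$ itself, which acts as the node $g_3$ of a level $0$. The numbers $\lambda_1\ll\lambda_2\ll\lambda_3\ll\Lambda$ are chosen in this order, each sufficiently large in terms of $n$ and the preceding ones. Within a level we use the unscaled coordinates.

With $|T|=m$, a level has $43m+5$ points. We take $K=\lfloor(n-1)/(43m+5)\rfloor\geq2$ and put the remaining points into the column of level 1. Every level then has at most $q=100m$ points. Set $M=3\cdot10^4m^2$, so that
$$q(2q+3)+3\le M\qquad\text{and}\qquad\alpha>453M.$$

We order the agents into *layers*: first $\{O\}$, and then, level by level,
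$$\{p\},\quad A,\quad T,\quad\{g_1\},\quad\{g_2\},\quad\{g_3\}.$$
The words *earlier* and *later* refer to this order and are strict. We distinguish the following edges.

- A *backward* edge has a head that is earlier than its owner.
- A *link* goes from $g_3$ to the port of the next level.
- A *skip* edge is any other edge into a higher level.
- The *skeleton* consists of the edges between consecutive nodes of $A$ and between consecutive nodes of $T$, in both directions, the edge from the bottom of $T$ to $g_1$, the edges $(g_1,g_2)$ and $(g_2,g_3)$, and the links.

### Geometric Properties

The arch has diameter $2R$ and has distance at least $2R$ from $T$. For $y\in A\cup T$,
$$d(p,O)<3.1D<d(p,y)<3.2D\qquad\text{and}\qquad6D<d(O,y)<7D.$$
The vector $O-y$ makes an angle between $7^\circ$ and $8^\circ$ with the vertical. The difference $z=(z_x,z_y)$ of two arch nodes is either $(0,\pm1)$ or satisfies $|z_y|\le|z_x|$.

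Consider a target $O+\lambda\theta$ at a larger scale than both ends of an edge $(u,y)$. The edge serves it if $\langle y-u,\theta\rangle>0$, and does not serve it if $\langle y-u,\theta\rangle<0$. In the first case we say that the edge *serves the direction* $\theta$.

The *far directions* are the vectors $y-O$ with $y\in Q$. Up to positive scaling, each is either $\theta_3$ or of the form $(s,-1)$ with $1/W\le|s|\le1/7$. Any two far directions have a positive inner product. Consequently, all far directions are served by vertical downward edges, by links, and by edges into a guard from an earlier node.

**Lemma 3.2.**

- **(G1)** *All skeleton edges are forced.*
- **(G2)** *A backward edge serves only targets that are earlier than its owner. The only exception is that a backward edge within a level, with owner in $A\cup T$, may serve copies of $g_3$.*
- **(G3)** *An edge does not serve a target if its head is later than both the owner and the target. The only exception has its head in $T$, its target in the arch of the same level, and its owner earlier than that arch.*
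- **(G4)** *Within $A\cup T$, skeleton edges that point left or up serve all earlier targets. Those that point right or down serve none.*
- **(G5)** *No edge from a left corner into $A\cup T$ serves both $p$ and $O$.*

*Proof.* (G1) Consecutive nodes of $A$, and of $T$, are nearest neighbors. Among the nodes earlier than $g_1$, the bottom of $T$ maximizes $\langle\cdot,\theta_1\rangle$. Each guard has a larger inner product with every far direction than all earlier nodes have. Finally, $p$ is closer to $O$ than to the rest of its level. So the owner of each remaining skeleton edge is the nearest neighbor of its head.

(G2) An edge into a lower level, and a backward edge of a guard, is almost opposite to a far direction. It therefore serves no far direction. The other backward edges go from $A\cup T$ to $p$ or from $T$ to $A$. Their vectors $z$ satisfy $z_y\ge2|z_x|$ and $z_y>0$, so they serve no direction $(s,-1)$. The distance bounds above exclude the targets in $A\cup T$ that are not earlier than the owner.

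(G3) If the head is a port or a guard, this follows from the separation of scales. If the head is in $A\cup T$ and both the owner and the target are earlier than $A$, their distance is below $3.1D$, and the head is farther from the target. It remains to consider an edge from $A$ to $T$. It serves no target in $A$, by the diameter bound. Its vector satisfies $z_y\le-2|z_x|$, so it moves away from $p$ and from the lower levels.

(G4) The targets earlier than $A$ lie far above and to the left of $A\cup T$, and $A$ lies above $T$.

(G5) The set $A\cup T$ lies in the half-plane $\langle y-o_0,(-1,3)\rangle\le0$, whose boundary contains every $o_i$. The linear function $\langle y-o_0,(3,1)\rangle$ equals $0$ at $p$, equals $10i$ at $o_i$, and exceeds $3D$ at $O$. So the segment $pO$ contains a point $v$ on the outer normal at $o_i$.

A node that is closer than $o_i$ to both $p$ and $O$ is also closer to $v$. But $o_i$ is the point of the half-plane closest to $v$. ∎

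### Minimum Covers

A *core* of an agent consists of its skeleton edges and, for the following agents, one more edge.

| Agent | Head of the additional edge |
|---|---|
| $p$ | $o_0$ |
| $a_i$, for $i<m$ | $b_{i+1}$ |
| $b_i$, for $i<m$ | $a_{i+1}$ |
| $o_0$ | $g_1$ |
| $a^*$ | any node of $T$ |
| $o'$ | any node of $T\cup\{g_1,g_2\}$ |

The additional edge of a jumper is its *jump*. Let $\kappa(u)$ be the size of a core of $u$. A *standard* strategy is a cover that consists of a core and backward edges.

Call a set of edges of $u$ *locally complete* if it contains the skeleton edges of $u$, contains no skip edge, and serves every target in the level of $u$ that is not earlier than $u$.

**Lemma 3.3.** *Every core is locally complete. Conversely, let $N$ be the set of non-backward edges in a locally complete set of $u$. Then $N$ serves all targets in higher levels. Moreover, $|N|\ge\kappa(u)$, with equality only if $N$ is a core.*

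*Proof.* We first compare distances to a node $t=(0,-\eta)$ of $T$. For $i<m$, put $X=X_{i+1}\in[17m,20m)$ and $h=i+\eta\in[40m,42m-1]$. Then
$$(X-3)^2+(h+1)^2<X^2+h^2<(X-2)^2+(h+1)^2. \tag{1}$$
Thus the distance from $a_i$ and $b_i$ to $t$ strictly decreases with $i$. An arch node closer to $t$ than $a_i$ must lie in a row above $i$. If it lies in row $i+1$, it satisfies $|x|\le X_{i+2}$. Also, $a^*$ is the arch node closest to $t$.

We now go through the agents, considering only targets that are not earlier than $u$. We use (G2) and (G3) throughout to restrict the possible heads.

*Nodes of $T$, guards and $O$.* The skeleton edges serve all these targets.

*Arch nodes with a downward skeleton edge.* This edge serves the lower rows, $T$ and all far directions. The horizontal skeleton edge serves the rest of $A$.

*Arch nodes with two horizontal skeleton edges.* These edges serve all far directions and all of $A\cup T$, except that they do not serve $T$ when $u=a^*$. Agent $a^*$ needs an edge into $T$, and any such edge serves all of $T$.

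*The agent $o'$.* Its left edge serves everything except $g_2$ and the far directions $(s,-1)$ with $s>0$. No edge into $A$ serves $g_2$. So $N$ contains an edge into $T\cup\{g_1,g_2\}$, and each such edge serves all the remaining targets.

*The agents $o_0$ and $p$.* We have
$$\langle p-o_0,\theta_3\rangle=-\tfrac32\qquad\text{and}\qquad\langle y-o_0,\theta_3\rangle\le-3\quad\text{for all } y\in(A\cup T)\setminus\{o_0\}.$$
Hence $o_0$ can serve $g_3$ only by an edge into a guard, and such an edge serves all higher levels. Within its level, the right edge of $o_0$ leaves only $g_1$ and $g_3$ unserved. Only $(o_0,g_1)$ serves both.

To serve $A$, the port needs an edge into $A\cup T$. Any such edge serves $A\cup T$ and all directions $(s,-1)$. To serve $g_3$, the port needs an edge into $o_0$ or into a guard, and such an edge serves the direction $\theta_3$. Only $(p,o_0)$ meets both requirements.

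*The jumper $a_i$.* Its skeleton edges point left and up. Within its level they leave unserved exactly the rows at most $i$ of the right wall, the column $T$, and $g_2$. Backward edges serve none of these targets.

The jump serves all of them. Its head is within $7m$ of the right wall's nodes, whereas $a_i$ is at distance at least $34m$ from them. It serves $T$ by (1). It serves $g_2$ because its vector is $(X_{i+1}+X_{i+2},1)$ and
$$X_{i+1}+X_{i+2}\ge34m-3>W.$$

Conversely, suppose that a single edge with vector $z$ serves all these targets. Since it serves $b_i$, its head is in $A$. Since it serves $T$, we have $z_y\ge1$. Since it serves $g_2$, we have $z_x>Wz_y$; equality is impossible because $W$ is not an integer and $2W>2R$. It follows that $z_y=1$ and $z_x\ge34m-3$. By (1), the head has $|x|\le X_{i+2}$. For $i+1<m$, this leaves only $b_{i+1}$. For $i+1=m$, it leaves only $b_m$, because $X_m+X_{m+1}=34m-3$.

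It remains to check the higher levels. The left edge serves all far directions with negative first coordinate. We claim that any edge of $N$ that serves $g_2$ serves every direction $(s,-1)$ with $1/W\le s\le1/7$. This is clear if its head is in $T$ or is a guard. If the head is in $A$, then $z_x>Wz_y$, and there are two cases.

- If $z_x\ge0$, then $sz_x-z_y\ge z_x/W-z_y>0$.
- If $z_x<0$, the head lies $r\ge1$ rows lower on the left wall. Then $|z_x|\le3r+3\le6r$, so $sz_x-z_y\ge r/7>0$.

*The jumper $b_i$.* The argument is the mirror image, with $g_1$ in place of $g_2$, except that we must also handle $\theta_3$. Some edge of $N$ serves $a_i$. Its head is in $A$, and its vector satisfies $z_x<0$ and $|z_y|\le|z_x|$. So it serves the direction $\theta_3$, and in particular $g_3$. The jump is such an edge. ∎

By (G1), (G3) and Lemma 3.3, **deleting skip edges from a cover leaves a cover**.

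### Structure of Equilibria

Consider a simple path inside the levels up to $j$. As $\Lambda\to\infty$, its length becomes negligible compared with the distance from a point of a higher level to any other point. We take $\Lambda$ so large that each error of this kind below changes an agent's total stretch by at most 1.

In particular, consider a greedy path without skip edges that starts in a level at most $j$ and ends in level $j$. At most $q+1$ of its edges touch level $j$, and the others are negligible. By Lemma 1.1(1), its stretch is at most $2q+3$.

**Lemma 3.4.** *Suppose that all other agents play covers and that no agent in a level above that of $u$ owns a skip edge. Then every cover of $u$ with a skip edge is dominated.*

*Proof.* Delete a skip edge $(u,y)$, where $y$ is in level $j$. The edge serves no target below level $j$. Even without any skip edges, all agents play covers. So the total stretch to level $j$ is at most $q(2q+3)$ after the deletion.

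Let $t$ be in a level above $j$, and consider a greedy path to $t$ that starts with $(u,y)$. By (G2) it never returns to a lower level, so it passes through the guard $g_3$ of level $j$. A greedy path from $u$ to $t$ without skip edges also passes through this guard. Follow the latter path up to the guard and the former one afterwards. The added length is negligible.

The total loss is at most $q(2q+3)+1<\alpha$. ∎

Applying Lemma 3.4 from the top level downwards eliminates all skip edges. We call a cover without skip edges *clean*, and likewise a profile of such covers.

Fix a clean profile and an agent $u$ in level $j\ge1$. Let $H$ be the set of agents in lower levels. For large $\Lambda$, an edge inside level $j$ serves a target in $H$ exactly if it decreases the distance to $O$. Contract $H$ to the point $O$. Define the *excess* $\mathrm{ex}(u)$ as the greedy distance from $u$ to $O$ after this contraction, minus $d(u,O)$. Let $w_u=|H|/d(u,O)$.

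The total stretch from $u$ to $H$ is $|H|+w_u\,\mathrm{ex}(u)$, up to an error of 1. The total stretch within level $j$ lies between $0$ and $q(2q+3)$. All paths to higher levels use the link that leaves level $j$, so the strategy of $u$ affects them only negligibly.

Hence, if $u$ switches from a clean strategy $S$ with excess $e$ to a clean strategy $S'$ with excess $e'$, its cost changes by at most
$$\alpha(|S'|-|S|)+w_u(e'-e)+M. \tag{2}$$

We say that a left corner $u$ is *settled* if it plays its core together with exactly one backward edge, and $w_u\,\mathrm{ex}(u)\le M$. This depends only on the corner's own strategy. Indeed, its core does not serve $O$, its backward edge ends in $H$ or in $p$, and $\mathrm{ex}(p)=0$ in every clean profile.

**Lemma 3.5.** *Against clean profiles, the following clean strategies are dominated.*

1. *Every non-standard strategy of an agent outside the arches.*
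2. *Every strategy of a left corner that does not make it settled.*
3. *Every non-standard strategy of any other arch agent, provided that the left corners are settled.*

*Proof.* Write the strategy as $S=N\cup B$, where $B$ is its set of backward edges. By Lemma 3.3, $S$ is non-standard exactly if $|N|>\kappa(u)$. This cannot happen for $u=O$.

(1) Replace $N$ by the core. An edge of $N$ can serve an earlier target only if it goes upwards within $T$. In that case the skeleton provides a greedy path of the same length. So the new strategy is a cover with no larger excess. By (2), it saves at least $\alpha-M$.

(2) Let $S^*$ consist of the core and the edge $(u,O)$. This is a cover with excess 0 and size $\kappa(u)+1$.

If $B=\emptyset$, then by (G3), (G4) and (G5) the strategy $S$ contains two non-skeleton edges into $A$. For $u=o_0$ it also contains an edge into a guard. Thus $|S|\ge\kappa(u)+2$.

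So either $S$ is the core plus one backward edge, or $|S|>|S^*|$. By (2), $S^*$ is strictly better than $S$ unless $u$ is settled.

(3) Let $S_1$ be a core together with $B$, and let $S_2=S_1\cup\{(u,O)\}$. Both are covers, because $u$ has a skeleton edge that points left or up. Also $|S_1|<|S|$ and $|S_2|\le|S|$. Let $e$ and $e_1$ be the excesses under $S$ and $S_1$. We claim that
$$w_ue_1\le450\,w_ue+2M. \tag{3}$$

If an optimal path to $O$ under $S$ starts with a backward edge, then $e_1\le e$. Otherwise it starts with an edge $(u,y)$, where $y\in A$ is closer to $O$ than $u$ is. The vector $y-u$ is either vertical or at least $45^\circ$ from the vertical. So it makes an angle of at least $7^\circ$ with $O-u$. Projecting onto $O-u$ gives
$$e=d(u,y)+d(y,O)-d(u,O)+\mathrm{ex}(y)\ \ge\ (1-\cos7^\circ)\,d(u,y)+\mathrm{ex}(y)\ \ge\ \frac{d(u,y)}{150}+\mathrm{ex}(y).$$

Now walk from $u$ along the skeleton, going left whenever possible and up otherwise. By (G4), this walk is greedy for $O$. It reaches $y$ or a left corner within length $3d(u,y)$, as the following cases show.

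- If $u$ is on the left wall, the walk reaches a left corner within three steps, and $d(u,y)\ge1$.
- If neither $u$ nor $y$ is on the left wall, then $y$ lies on the walk, because the distance to $O$ decreases along the arch from $o'$ to $o_m$. The walk to $y$ has length at most $2d(u,y)$.
- If $y$ is on the left wall and $u$ is not, consider the walk to $o_m$. Its horizontal length is at most $d(u,y)$, and its vertical length is at most its horizontal length.

Therefore $e_1\le450e+\max_i\mathrm{ex}(o_i)$. The corners are settled and $w_u\le2w_{o_i}$, so (3) follows.

By (2) and (3), switching to $S_1$ changes the cost by at most $-\alpha+450w_ue+3M$. Switching to $S_2$ changes it by at most $M-w_ue$. Choose $S_1$ with probability $1/451$ and $S_2$ otherwise. The expected change is at most $(453M-\alpha)/451<0$. ∎

Thus every pure, mixed or correlated equilibrium is supported on standard profiles.

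### Equilibrium Existence

**Lemma 3.6.** *The instance has a NE.*

*Proof.* The exception in (G3) does not occur in a standard profile. So a greedy path never enters a layer that is later than both its current node and its target.

*Step 1: in a standard profile, shortest greedy paths to targets that are not earlier than the source use no backward edges.*

Suppose that such a path to $t$ uses a backward edge $(v,y)$. By (G2), $v\in A\cup T$, the head $y$ is in the same level, and $t$ is a copy of $g_3$.

The path later visits the guard $g_1$ of this level. The only other exit is through $o'$, which is farther from $t$ than all other nodes of $\{p\}\cup A\cup T$. Since $y$ is farther from $g_1$ than $v$ is, the part from $v$ to $g_1$ has length at least $d(v,y)+d(v,g_1)$. We find a shorter one.

If $v\in T$, then $d(v,y)\ge2R$. Walking down $T$ and then to $g_1$ is greedy for $t$ and has length at most $m+d(v,g_1)$.

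If $v\in A$, then $y=p$ and $d(v,y)>3D$. Each left corner other than $o_0$ has a downward core edge. Each arch node that is not a left corner has a core edge going left, possibly a jump. These edges serve $t$ and lead from $v$ to $o_0$ within length $3R$. Together with $(o_0,g_1)$, they give a path of length at most $5R+d(v,g_1)$.

In both cases the original path was not shortest.

*Step 2: choosing the cores.*

By Step 1, the total stretch from $u$ to targets that are not earlier than $u$ depends only on the cores. By (G3), the choice of $u$'s own core affects neither its stretch to earlier targets nor whether its strategy is a cover. So cores and backward edges can be optimized separately.

Let every $a^*$ connect to the top node of its column. This is optimal whatever the other cores are, because $a^*$ and $T$ are collinear. It gives stretch 1 to all of $T$. For later targets, an edge to a lower node of $T$ can be replaced by a greedy walk of the same length.

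Then let the agents $o'$ choose optimal cores, from level $K$ down to level 1. By Step 1, none of them is affected by choices in lower levels.

*Step 3: choosing the backward edges.*

Order the agents by layer, and within a layer by decreasing value of the second coordinate minus the first. In this order, let each agent choose its backward edges optimally, subject to playing a cover.

Consider a greedy path from $u$ to an earlier target. Within the layer of $u$, it can only use skeleton edges that point left or up, and jumps to the left. All of these lead to agents that precede their owner. Once the path leaves the layer, it stays in earlier layers. So subsequent choices do not affect the optimality of $u$'s choice.

We have obtained a standard profile in which every agent plays a best standard strategy. By Lemmas 1.1, 3.4 and 3.5(2), all best responses of the left corners are standard and settled. So the left corners play best responses and are settled. The remaining parts of Lemma 3.5 now show that all best responses of all agents are standard. Hence the profile is a NE. ∎

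### Social Cost

*Proof of Theorem 3.1.* A NE exists by Lemma 3.6, and all equilibria are supported on standard profiles. Fix a standard profile. Let $t$ be in the column of level $j$, and let $u$ be in a lower level.

Every greedy path from $u$ to $t$ enters level $j$ through the link to $p$. By (G2), it continues to $o_0$. It then walks along row 0 to $a_0$, since neither backward edges nor $(o_0,g_1)$ serve $t$. At a jumper, only the jump serves $t$. So the path continues
$$a_0,\ b_1,\ a_2,\ b_3,\ \dots$$
and makes $m$ jumps, each of length at least $R$. Since $d(u,t)\le7D$, its stretch is at least $m/7000$.

There are at least $43m^2\binom K2=\Omega(n^2)$ such pairs. The social cost is therefore $\Omega(n^2\sqrt\alpha)$.

To bound OPT, use the Yao graph [11] with twelve cones of angle $30^\circ$, in which each agent connects to a nearest point in each nonempty cone. If $y$ is the neighbor of $u$ in the cone containing $t$, then
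$$d(y,t)\le d(u,t)-(1-2\sin15^\circ)\,d(u,y).$$
So $(u,y)$ serves $t$. By induction on the distance, all stretches are at most $1/(1-2\sin15^\circ)<3$. Hence $\mathrm{OPT}\le12\alpha n+3n^2$.

The ratio is $\Omega(n\sqrt\alpha/(n+\alpha))$. It is also at least 1, so it is $\Omega(\Psi)$. ∎

## 4 Euclidean Metrics of Bounded Spread

The planar instance has $\Theta(n/\sqrt\alpha)$ levels, whereas the metric of Theorem 2.2 has spread at most 2. We show that in fixed dimension many scales are necessary.

**Theorem 4.1.** *Fix $k\ge2$. For $n$ points in $\mathbb R^k$ with spread $\Delta$, every pure NE has social cost*
$$O\!\left(1+\frac{n\sqrt\alpha}{n+\alpha}\left(\frac{\sqrt\alpha\,\log(2\Delta)}{n}\right)^{1/k}\right)\cdot\mathrm{OPT}.$$

*Proof.* Let $m=\lceil\sqrt\alpha\rceil$, $\ell=\lfloor\log_2\Delta\rfloor+2$ and $\sigma=(n/(m\ell))^{1/k}$. If $\alpha<1$ or $\sigma<1$, the claim follows from Theorem 2.1. Otherwise, by Lemma 1.1(3), it suffices to show that every agent $u$ in a NE has
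$$c_u\le\alpha\phi(u)+O(n+nm/\sigma).$$

At most $\ell$ of the annuli $U_a=\{t:2^a\le d(u,t)<2^{a+1}\}$ are nonempty. Let $r(t)$ be the distance from $t$ to its $m$-th nearest other agent. Choose nested sets $N_{i+1}\subseteq N_i\subseteq\mathcal P$, for $i\in\mathbb Z$, that all contain $u$. We require that the points of $N_i$ are at least $2^i$ apart and that every agent is at distance less than $2^i$ from $N_i$. Such sets can be built greedily from the top down.

*Routes through the nets.* For $t\in U_a$, start at $h=u$. While $d(h,t)\ge r(t)$, take the integer $i$ with $2^{i+1}\le d(h,t)<2^{i+2}$, and move to a point $h'\in N_i$ with $d(h',t)<2^i$. Call $(a,h,h')$ a *step of depth* $s=a-i$.

The first step has depth 1, and depths strictly increase. Both $h$ and $h'$ lie in $N_i$, at distance less than $5\cdot2^i$. Each step at least halves the distance to $t$, so the steps have total length at most $3d(u,t)$.

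Let $E_s$ be the number of distinct steps of depth $s$, over all targets. We claim that
$$E_s=O\big(\min\{\ell\,2^{sk},\ n/m\}\big). \tag{4}$$
By packing, for given $a$ and $s$ there are $O(2^{sk})$ choices of $h'$, each with $O(1)$ choices of $h$. This gives the first bound. It also gives the second bound for $s\le2$, since $\ell\le n/m$.

For $s\ge3$, charge the step to the $m$ nearest other agents of a target that uses it. They lie within $5\cdot2^i$ of $h'$ and belong to $U_{a-1}\cup U_a\cup U_{a+1}$. For fixed $s$, each agent is therefore charged $O(1)$ times. This proves (4).

As $k\ge2$, summing the two geometric series gives
$$\sum_{s\ge1}2^{-s}E_s=O\big(n/(m\sigma)\big). \tag{5}$$

*The deviation.* Let $u$ buy a minimum cover and the $E_1$ edges that form first steps. For a later step $(a,h,h')$, let $\gamma(h,h',t)\ge0$ be the decrease of $\mathrm{stretch}(h,t)$ if $h$ adds the edge $(h,h')$ in the NE. Since $h$ has no improving move, $\sum_t\gamma(h,h',t)\le\alpha$. For a target $t$ that uses this step,
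$$d^g(h,t)\le d(h,h')+d^g(h',t)+d(h,t)\,\gamma(h,h',t).$$
These greedy distances are unaffected by the deviation of $u$, because $h$ and $h'$ are closer to $t$ than $u$ is. Also, $d(h,t)\le4\cdot2^{-s}d(u,t)$.

Let $\rho(t)=\min\{r(t),d(u,t)\}$. From the last node of the route, a greedy path to $t$ has at most $m$ edges, and hence length at most $2m\rho(t)$. Telescoping along each route and summing over the targets gives
$$c_u\le\alpha\phi(u)+3n+4\alpha\sum_{s\ge1}2^{-s}E_s+2m\sum_{t\ne u}\frac{\rho(t)}{d(u,t)}. \tag{6}$$
Here the term $s=1$ pays for the additional edges of $u$.

*The last sum.* No point lies in more than $m$ of the open balls with center $t$ and radius $\rho(t)/2$. Otherwise, the center $t$ of the largest such ball would have $m$ other agents at distance less than $r(t)$.

For $t\in U_a$, these balls lie within distance $3\cdot2^a$ of $u$. Comparing volumes in each annulus gives
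$$\sum_{t\ne u}\big(\rho(t)/d(u,t)\big)^k\le6^km\ell.$$
By Hölder's inequality, $\sum_{t\neq u}\rho(t)/d(u,t)\le6n/\sigma$. Substituting this and (5) into (6), and using $\alpha\le m^2$, proves the bound on $c_u$. ∎

The bound of Theorem 4.1 is largest, up to a constant factor, at $\alpha=n$. This gives the following.

**Corollary 4.2.** *For fixed $k\ge2$ and point sets in $\mathbb R^k$ of polynomial spread, the PoA is $O(n^{1/2-1/(2k)}\log^{1/k}n)$. It is $O(1)$ for $\alpha\le(n/\log n)^{2/(k+1)}$.*

For $\alpha\le n^2$, Theorem 4.1 also shows that a PoA of $\Omega(\Psi)$ with $\Psi\to\infty$ requires $\log\Delta=\Omega(n/\sqrt\alpha)$ in fixed dimension. This is the number of levels in our planar instance.

## 5 Conclusion

The worst-case price of anarchy and price of stability of the greedy routing game are both $\Theta(1+\min\{\sqrt\alpha,n/\sqrt\alpha\})$, in general metrics and in the Euclidean plane. In our planar instances, the inefficient zigzags are present in every profile that survives the elimination of dominated strategies. Neither equilibrium selection nor a correlating mediator can remove them.

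We do not know whether Theorem 4.1 is tight for polynomial spread, where it gives $O(n^{1/4}\sqrt{\log n})$ in the plane. It is also open whether equilibria on uniformly random points are within a constant factor of the optimum for every $\alpha$.

## References

[1] S. Albers, S. Eilts, E. Even-Dar, Y. Mansour, L. Roditty. On Nash equilibria for a network creation game. SODA 2006.

[2] J. Berger, T. Friedrich, P. Lenzner, P. Machaira, J. Ruff. Strategic network creation for enabling greedy routing. AAAI 2025. arXiv:2403.15307.

[3] D. Bilò, T. Friedrich, P. Lenzner, A. Melnichenko. Geometric network creation games. SPAA 2019. arXiv:1904.07001.

[4] H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Navigable graphs for high-dimensional nearest neighbor search: constructions and limits. NeurIPS 2024. arXiv:2405.18680.

[5] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, S. Shenker. On a network creation game. PODC 2003.

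[6] A. Gulyás, J. Bíró, A. Kőrösi, G. Rétvári, D. Krioukov. Navigable networks as Nash equilibria of navigation games. Nature Communications 6, 2015. arXiv:1412.7229.

[7] R. Krauthgamer, J. R. Lee. Navigating nets: simple algorithms for proximity search. SODA 2004.

[8] P. Lenzner, P. Machaira. Greedy routing reachability games. arXiv:2601.23126, 2026.

[9] T. Moscibroda, S. Schmid, R. Wattenhofer. On the topologies formed by selfish peers. PODC 2006.

[10] C. H. Papadimitriou, D. Ratajczak. On a conjecture related to geometric routing. Theoretical Computer Science 344, 2005.

[11] A. C. Yao. On constructing minimum spanning trees in $k$-dimensional spaces and related problems. SIAM Journal on Computing 11, 1982.
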